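# Letting Friends Set Their Own Fees: Shareable Goods and the Value of One More Hop

Claude

*Autonomous unpublished manuscript*

## Abstract

A good bought by one node of a social network can be lent to nodes up to $k$ hops away. A mandated access fee is known to improve the best equilibrium, while the worst can remain almost a factor $n$ from optimal. We study a market with no mandated fee: nodes decide simultaneously whether to buy and what to charge each potential borrower. We assume that managing without a loan costs a fraction $1-\varepsilon$ of the purchase price, for a fixed $\varepsilon\in(0,1)$.

First, on every network, every mixed Nash equilibrium with $k$-hop lending costs at most $(2+\ln n)/\varepsilon$ times the optimum with $(k-1)$-hop lending. The logarithm is tight, and without the extra hop all equilibria can be $\Omega(n/k)$ times optimal. Second, no extra hop is needed if lending has a metric cost in place of a hop limit, or if a constant fraction of lending relations is removed at random. The price of anarchy is then $O(\log n)$ and, with high probability, $O(\log^2 n)$, respectively. Third, for fixed $k\ge2$, the worst-case ratio of coarse correlated equilibria to the $(k-1)$-hop optimum is $\Theta((\log n)^{\lceil\log_2k\rceil})$.

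## 1 Introduction

Many goods sit idle most of the time, so one unit can serve a whole circle of friends or colleagues. Shin, Lee, Eswaran and Procaccia [2017] showed that selfish nodes on a network buy far too many such goods, and proposed that borrowers pay owners a fixed access fee. A suitable fee makes the *best* equilibrium optimal. It does not repair the *worst* equilibrium, which can cost $\Omega(n/k)$ times the optimum at every fee. It also requires an authority to choose the fee.

We ask whether owners can be left to choose the fees themselves, and whether *all* equilibria are then good. Two things could go wrong. An owner with captive borrowers will charge as much as possible. High fees, in turn, tempt other nodes to buy redundant units just to take the business.

To study this, we let each node either wait, or buy the good and post a separate fee for each node it can reach. Waiting nodes take the cheapest offer. A waiting node with no offer bears a cost $(1-\varepsilon)p$, where $p$ is the price of the good. For example, $\varepsilon$ may be the probability that it turns out not to need the good.

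We find that this market can fail badly, but only through monopoly, and that monopoly is fragile. If one node reaches a group in $k-1$ hops, then each of its friends reaches that group in $k$ hops. This potential competition already confines the waste to a logarithmic factor. Our contributions, for fixed $\varepsilon$, are the following.

- *A guarantee for all equilibria.* Every Nash equilibrium with $k$ hops is within $O(\log n)$ of the optimum with $k-1$ hops (Theorem 1). This is tight. For fixed $k\ge4$, no polynomial-time planner achieves $o(\log n)$ unless P = NP (Theorem 7).
- *Guarantees against the true optimum.* The price of anarchy is $O(\log n)$ with metric lending costs (Theorem 2). It is $O(\log^2n)$ with high probability when a constant fraction of the lending relations of any network is removed at random (Theorem 4).
- *The role of monopoly.* One graph parameter determines what non-owners spend in every equilibrium, up to a logarithmic factor (Theorem 3). Monopoly can make all equilibria $\Omega(n/k)$ times optimal (Theorem 5). However, on a network without monopoly, every mandated flat fee can still lose a factor $\Omega(\sqrt n)$ (Theorem 6).
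- *Learning.* For coarse correlated equilibria and fixed $k>h\ge1$, the worst-case ratio to the $(k-h)$-hop optimum is $\Theta((\log n)^{\lceil\log_2(k/h)\rceil})$. This also holds if each owner must post a single fee (Theorem 8).

Section 2 defines the games. Section 3 analyzes Nash equilibria, and Section 4 the outcomes of learning. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Our Models

### 2.1 Shareable Goods Game with Posted Fees (SGG-PF)

The players are the $n\ge3$ nodes of an undirected network $\mathcal G=(\mathcal V,\mathcal E)$. We write $\mathcal N_i(r)$ for the set of nodes within $r$ hops of $i$, including $i$.

The good has *price* $p$, and one unit can serve any number of borrowers. Lending from $i$ to $j$ costs the lender $c(i,j)\in[0,\infty]$, with $c(i,i)=0$. The *fallback cost* is $d=(1-\varepsilon)p$, where $0<\varepsilon<1$. Fees come from a fine grid $F=\{0,\eta,2\eta,\dots,d\}$, where $d/\eta$ is any integer that is at least $n^2$. In particular, $2\eta n\le d$.

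All nodes move simultaneously. Node $i$ either *waits* or *buys*. If it buys, it chooses for each $j\ne i$ either a fee $f_{ij}\in F$ or no offer. It cannot make an offer when $c(i,j)=\infty$. Each waiting node then accepts its lowest offer, breaking ties uniformly at random. Nodes minimize the expectation of the costs in Table 1.

**Table 1: Cost of node $i$ in an SGG-PF.**

| state | conditions | cost |
|---|---|---|
| **buy** | $i$ buys, and the nodes in $\mathcal F_i$ accept its offers | $p-\sum_{j\in\mathcal F_i}(f_{ij}-c(i,j))$ |
| **rent** | $i$ waits and has an offer | the lowest fee offered to $i$ |
| **fall back** | $i$ waits and has no offer | $d$ |

The gap between $d$ and $p$ arises naturally for seldom-used goods. Suppose each node needs the good with probability $1-\varepsilon$ and learns this after fees are posted. A node that needs the good and has no offer buys a unit for private use. Measuring payments in expectation gives the game above. Alternatively, $d$ may be the cost of a commercial rental.

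Besides the choice of fees and this gap, the game differs from that of Shin et al. in two ways: owners may refuse to lend, and borrowers choose a lender after seeing the offers.

### 2.2 Who Can Lend to Whom

With a *lending graph* $\mathcal H$ on $\mathcal V$, we set $c(i,j)=0$ if $i$ and $j$ are equal or adjacent in $\mathcal H$, and $c(i,j)=\infty$ otherwise. The main case is *$k$-hop lending*, where $\mathcal H$ joins the nodes at distance at most $k$ in $\mathcal G$.

With *metric lending costs*, $c$ is symmetric and satisfies the triangle inequality. Zero distances are allowed. An example is a fixed cost per hop, with no hop limit.

## 3 Analysis of Equilibria

### 3.1 Definition and Existence of Equilibria

**Definition 1 (Nash Equilibrium).** A *Nash equilibrium (NE)* is a profile of independent mixed strategies in which no node can lower its expected cost by changing its own strategy.

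The game is finite, so it has an NE, and indeed one that is invariant under all symmetries of the game [Nash, 1951]. Given an NE, let $q_i$ be the probability that $i$ buys. We call $i$ a *sure buyer* if $q_i=1$.

**Definition 2 (Social Cost and Spending).** The *social cost* $\mathrm{SC}$ is the expected sum of the nodes' costs. Let $w_j$ be the fee or fallback cost that $j$ pays if it waits, and let $w_j=0$ if $j$ buys. The *spending* is $W=\sum_j\mathbb E[w_j]$.

Fees cancel in $\mathrm{SC}$, leaving purchases, lending costs and fallback costs.

**Definition 3 (Optimum and Price of Anarchy).** The optimal cost is
$$\mathrm{OPT}=\min_{D\subseteq\mathcal V}\Big(p|D|+\sum_{j\notin D}\min\{d,\ \min_{i\in D}c(i,j)\}\Big).$$
Under $r$-hop lending we denote it by $\mathrm{OPT}_r$. The *price of anarchy (PoA)* is the largest value of $\mathrm{SC}/\mathrm{OPT}$ over all NEs.

Note that $\mathrm{SC}\ge\mathrm{OPT}\ge d$.

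### 3.2 Social Inefficiency in Equilibria

Table 2 summarizes our bounds.

**Table 2: Worst-case ratio of social cost to the benchmark, for fixed $\varepsilon$.**

| lending | outcome | benchmark | ratio |
|---|---|---|---|
| $k$-hop, $k\ge2$ | worst NE | $\mathrm{OPT}_{k-1}$ | $\Theta(\log n)$ |
| metric costs | worst NE | $\mathrm{OPT}$ | $\Theta(\log n)$ |
| relations removed with probability $\delta\le\frac12$ | worst NE | $\mathrm{OPT}$ | $O(\delta^{-1}\log^2n)$ w.h.p. |
| $k$-hop | best NE | $\mathrm{OPT}_k$ | $\Omega(n/k)$ |
| $k$-hop, $k\ge2$, best mandated flat fee | best NE | $\mathrm{OPT}_{k-1}$ | $\Omega(\sqrt n)$ |
| $k$-hop, fixed $k\ge2$ | worst coarse correlated equilibrium | $\mathrm{OPT}_{k-1}$ | $\Theta((\log n)^{\lceil\log_2k\rceil})$ |

The upper bounds rest on three claims. The first says that purchases must be financed by borrowers, so it suffices to bound spending.

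**Claim 1.** *Consider any distribution over pure strategy profiles in which no node gains by switching to always waiting. Then $\mathrm{SC}\le W/\varepsilon$.*

*Proof.* Let $q_i$ be the probability that $i$ buys, and $\pi_i$ its expected fee income minus its expected lending costs. Its expected cost is $pq_i+\mathbb E[w_i]-\pi_i$. Always waiting would cost at most $dq_i+\mathbb E[w_i]$. Hence $\varepsilon pq_i\le\pi_i$.

Let $C\ge0$ be the expected total of lending and fallback costs. Then $W=\sum_i\pi_i+C$, and $\mathrm{SC}=p\sum_iq_i+C\le W/\varepsilon$. ∎

The next two claims describe two sources of competition. A node that sometimes waits could buy and undercut everyone, so the fees within its reach must be low. Two nodes that always buy have sunk their costs, so they undercut each other. We repeatedly use the following observation: if $w_j>t\ge0$, then $j$ waits and all its offers exceed $t$, so it would accept an offer of $t$.

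**Claim 2.** *In an NE, suppose $v$ is not a sure buyer, and let $S$ be a set of nodes $j$ with $c(v,j)<\infty$. Put*
$$r_j=\max\Big\{0,\ \max_{t\in F}\,(t-c(v,j))\Pr[w_j>t]\Big\}.$$
*Then*
$$\sum_{j\in S}r_j\le p, \tag{1}$$
$$\sum_{j\in S}\mathbb E[w_j]\le\sum_{j\in S}c(v,j)+\eta|S|+(1+\ln n)p. \tag{2}$$

*Proof.* Waiting is a best response for $v$. So its equilibrium cost equals the cost of always waiting, which is at least $\mathbb E[w_v]\ge r_v$.

Suppose $v$ instead buys, offers the maximizing fee to each $j\in S\setminus\{v\}$ with $r_j>0$, and makes no other offers. By the observation above, its expected cost is at most $p-\sum_{j\in S\setminus\{v\}}r_j$. This must be at least $r_v$, which gives (1).

For $x>0$, we show that
$$\Pr[w_j>c(v,j)+\eta+x]\le r_j/x.$$
If $c(v,j)+\eta+x\ge d$, the probability is zero. Otherwise, let $t$ be the largest fee not exceeding $c(v,j)+\eta+x$. Then $t-c(v,j)>x$, so $\Pr[w_j>t]\le r_j/x$, as required.

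Summing over $j$, using (1), and integrating gives
$$\sum_{j\in S}\big(\mathbb E[w_j]-c(v,j)-\eta\big)\le\int_0^p\min\{n,p/x\}\,dx=(1+\ln n)p.\qquad∎$$

**Claim 3.** *In an NE, if $u\ne v$ are sure buyers, then every node $j$ satisfies $w_j\le\max\{c(u,j),c(v,j)\}+2\eta$ with probability one.*

*Proof.* Let $\tau\in F$ be the largest value that $w_j$ takes with positive probability, and suppose that it exceeds the bound. Then $j\notin\{u,v\}$, and each of $u,v$ can earn a positive expected profit from $j$ by asking $\tau-\eta$.

A buyer's profit is a sum over borrowers, and its offer to one borrower affects only that borrower's term. So every choice that $u$ or $v$ makes for $j$ with positive probability maximizes its expected profit from $j$, and this profit is positive. In particular, both always make $j$ an offer.

Let $t_u$ and $t_v$ be the highest fees they ask of $j$. If one were larger, it would never be accepted. Hence $t_u=t_v=t\ge\tau$.

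Let $A$ be the event that $j$ waits and no node other than $u$ offers it less than $t$. An offer of $t$ from $u$ can be accepted only on $A$, so $\Pr[A]>0$. On $A$, node $v$ asks exactly $t$, so $u$ wins with conditional probability at most $1/2$. An offer of $t-\eta$ always wins on $A$. Therefore
$$\tfrac12\,(t-c(u,j))\Pr[A]\ \ge\ (t-\eta-c(u,j))\Pr[A].$$
Thus $\tau\le t\le c(u,j)+2\eta$, a contradiction. ∎

For any two distinct nodes $u,v$, either Claim 2 applies to one of them or Claim 3 applies to the pair. Hence, in every NE and for every set $S$,
$$\sum_{j\in S}\mathbb E[w_j]\le\sum_{j\in S}\max\{c(u,j),c(v,j)\}+2\eta|S|+(1+\ln n)p. \tag{3}$$
This holds however many other groups $u$ and $v$ serve, and even if they are monopolists elsewhere. Our main theorem follows.

**Theorem 1 (One More Hop).** *For every network and every $k\ge1$, every NE under $k$-hop lending satisfies*
$$\mathrm{SC}\le\frac{2+\ln n}{\varepsilon}\,\mathrm{OPT}_{k-1}.$$
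*For fixed $\varepsilon$ and $k\ge2$, the complete graph has an NE with $\mathrm{SC}\ge(1-o(1))\ln n\cdot\mathrm{OPT}_{k-1}$.*

*Proof.* For the upper bound, let $D$ attain $\mathrm{OPT}_{k-1}$, and let $X$ be the set of nodes more than $k-1$ hops from $D$. Partition $\mathcal V\setminus X$ into sets $S_v\subseteq\mathcal N_v(k-1)$, one for each $v\in D$.

If $v$ is isolated, then $S_v$ spends at most $d$. Otherwise, let $u$ be a neighbor of $v$. Both $u$ and $v$ reach all of $S_v$ within $k$ hops, so by (3) this set spends at most $2\eta|S_v|+(1+\ln n)p$. Thus
$$W\le(1+\ln n)p|D|+d|X|+2\eta n\le(2+\ln n)\mathrm{OPT}_{k-1},$$
and Claim 1 applies.

For the lower bound, take a symmetric NE on the complete graph, where $\mathrm{OPT}_{k-1}\le p$. Each node buys with the same probability $q$, and $q<1$ because $d<p$. Buying and asking everyone for $d$ earns at least $d(n-1)(1-q)^{n-1}$. Since waiting is a best response, this is at most $p$. So $q\ge1-e^{-y}$ with $y=\frac{\ln(d(n-1)/p)}{n-1}$, and $\mathrm{SC}\ge pnq\ge(1-o(1))\,p\ln n$. ∎

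The extra hop does not rescue the games of Shin et al. For $k\ge3$, attach paths of $k-1$ nodes to a common center. Their tips are more than $k$ hops apart, so it is an equilibrium for every tip to buy, with or without a mandated fee. Yet the center alone reaches everyone in $k-1$ hops.

Theorem 1 also bounds the ordinary PoA for almost every hop limit.

**Corollary 1.** *On every network, the PoA under $k$-hop lending is at most $2(2+\ln n)/\varepsilon$ for all but at most $\log_2n$ values of $k$.*

*Proof.* The sequence $\mathrm{OPT}_k$ is nonincreasing, starts at $\mathrm{OPT}_0=nd$, and is at least $d$. So $\mathrm{OPT}_{k-1}>2\,\mathrm{OPT}_k$ holds at most $\log_2n$ times. ∎

If lending becomes gradually more costly with distance, a second lender is always available at comparable cost.

**Theorem 2 (PoA with Metric Costs).** *With metric lending costs, the PoA is at most $(3+\ln n)/\varepsilon$. For fixed $\varepsilon$, it can be as large as $(1-o(1))\ln n$.*

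*Proof.* Let $D$ be optimal. Assign each $j\notin D$ within distance $d$ of $D$ to a nearest member, and let $S_v$ be the set assigned to $v$. If $S_v\ne\emptyset$, let $u$ be its node nearest to $v$. Every $j\in S_v$ has
$$c(u,j)\le c(u,v)+c(v,j)\le2c(v,j).$$
Apply (3) to $u$, $v$ and $S_v$. Members of $D$ and unassigned nodes spend at most $d$ each. Therefore
$$W\le(2+\ln n)p|D|+2\sum_{j\notin D}\min\{d,\min_{v\in D}c(v,j)\}+d\le(3+\ln n)\mathrm{OPT},$$
and Claim 1 applies. The lower bound of Theorem 1 is the case $c\equiv0$. ∎

We next determine the spending on each individual lending graph. For $D\subseteq\mathcal V$, let $B(D)$ be the set of nodes outside $D$ with at most one $\mathcal H$-neighbor in $D$. The *double-cover cost* is
$$\mathrm{DC}=\min_D\big(p|D|+d|B(D)|\big).$$
It is the optimum of a planner who must give each borrower two lenders.

**Theorem 3 (Spending on Every Network).** *For every lending graph, every NE satisfies*
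$$\frac{\varepsilon\,\mathrm{DC}}{8\ln(2n)+5}\le W\le(2+\ln n)\,\mathrm{DC}.$$

*Proof.* For the upper bound, fix any $D$ and consider a node $j\notin B(D)$. If $j$ is equal or adjacent to a member of $D$ that is not a sure buyer, assign it to one such member. Otherwise, $j$ is a sure buyer or is adjacent to two of them, and $w_j\le2\eta$ by Claim 3. Applying (2) to the assigned groups gives
$$W\le(1+\ln n)p|D|+d|B(D)|+d. \tag{4}$$
Choosing $D$ to attain $\mathrm{DC}\ge d$ proves the upper bound.

For the lower bound, call $j$ *captive* if there is a node $z\ne j$ such that the purchase probabilities of $j$ and of its neighbors other than $z$ sum to at most $1/2$.

**Claim 4.** *If $j$ is captive, then $\Pr[w_j\ge d/2]\ge1/2$.*

*Proof.* With probability at least $1/2$, node $j$ and all its neighbors other than $z$ wait. If $z$ buys and is adjacent to $j$, it can therefore earn at least $d/2$ from $j$ by asking $d$. So it never asks less than $d/2$, and $w_j\ge d/2$ on this event. ∎

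It follows that there are at most $4W/d$ captive nodes. Let $\lambda=8\ln(2n)$, and put each node $v$ in $D$ independently with probability $\min\{1,\lambda q_v\}$.

Consider a node $j$ that is not captive. If $q_j\ge1/4$, then $j\in D$. Otherwise, the purchase probabilities of its neighbors, with the largest omitted, sum to more than $1/4$. Sort these neighbors by decreasing probability and deal them alternately into two groups. Each group has total probability at least $1/8$, so $D$ misses it with probability at most $e^{-\lambda/8}=1/(2n)$. Hence $\Pr[j\in B(D)]\le1/n$.

Taking expectations gives $\mathrm{DC}\le\lambda p\sum_vq_v+4W+d$. Both $p\sum_vq_v$ and $d$ are at most $\mathrm{SC}\le W/\varepsilon$, so $\mathrm{DC}\le(\lambda+5)W/\varepsilon$. ∎

By Theorem 3 and Claim 1, the market can be far from optimal only if covering the nodes twice costs much more than covering them once. A little randomness rules this out. The reason is that a set of buyers that leaves many nodes with one lender is likely to leave many with none.

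**Theorem 4 (PoA after Random Removals).** *Take any lending graph and remove each of its edges independently with probability $\delta\in(0,1/2]$. The game is played, and $\mathrm{OPT}$ is computed, on the resulting graph. With probability at least $1-3/n^2$, its PoA is $O(\log^2n/(\varepsilon\delta))$.*

For $k=1$, the removed edges are friendships. For larger $k$, they are pairs within $k$ hops that decline to deal with each other.

*Proof.* Fix a nonempty set $D$. Let $Y_0$ and $Y_1$ count the nodes outside $D$ that are left with exactly zero and exactly one neighbor in $D$. Different nodes outside $D$ use different edges, so each count is a sum of independent indicators.

A node that originally has $m$ neighbors in $D$ is counted in $Y_0$ with probability $\delta^m$. It is counted in $Y_1$ with probability at most $m\delta^{m-1}$. Let $\Lambda=1+2\log_2n$. The latter probability is at most $(\Lambda/\delta)\delta^m$ if $m\le\Lambda$, and at most $1/n$ otherwise. Thus
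$$\mathbb E[Y_1]\le(\Lambda/\delta)\,\mathbb E[Y_0]+1.$$

A sum $Y$ of independent indicators satisfies $\mathbb E[e^{\pm Y}]\le\exp((e^{\pm1}-1)\mathbb E[Y])$. By Markov's inequality, each of the events $Y\ge2\mathbb E[Y]+t$ and $Y\le\mathbb E[Y]/2-t$ has probability at most $e^{-t}$.

Use the first bound for $Y_1$ and the second for $Y_0$, with $t=3|D|\ln n$. Over all nonempty $D$, the total failure probability is at most $\sum_{s\ge1}2n^{s}n^{-3s}\le3/n^2$. Outside this event, every nonempty $D$ satisfies
$$Y_1\le(4\Lambda/\delta)(Y_0+t)+2+t=O(\delta^{-1}\log^2n)\,(|D|+Y_0).$$
For the empty set, $Y_1=0$.

Now let $D$ be optimal in the resulting graph, so that $\mathrm{OPT}=p|D|+dY_0$ and $|B(D)|=Y_0+Y_1$. By (4), every NE has $W=O(\delta^{-1}\log^2n)\,\mathrm{OPT}$, and Claim 1 applies. ∎

### 3.3 Limits of the Guarantees

The assumption $\varepsilon>0$ is necessary. If $d=p$, it is an NE for everyone to buy and ask $p$. The next theorem shows that the extra hop in Theorem 1 is necessary too.

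**Theorem 5 (Monopoly).** *Fix $\varepsilon$. For every $k\ge1$, there are arbitrarily large networks on which every NE under $k$-hop lending has $\mathrm{SC}=\Omega(n/k)\cdot\mathrm{OPT}_k$.*

*Proof.* Let $g=\lfloor8p/d\rfloor+1$. Take a center $z$ with many *arms*. Each arm is a path of $k-1$ nodes leading away from $z$, followed by a $g$-clique whose nodes are all adjacent to the last node of the path (to $z$ itself if $k=1$). The center reaches everyone, so $\mathrm{OPT}_k\le p$. A clique node can borrow only from $z$ or from its own arm.

Suppose the purchase probabilities in some arm sum to at most $1/2$. Then its clique nodes are captive, and none is a sure buyer. Apply (1) with $S$ the clique and $v\in S$. There is a fee in $[d/4,d/2)$, so Claim 4 gives $r_j\ge d/8$ for all $j\in S$. Then $gd/8\le p$, a contradiction.

Each of the $(n-1)/(k-1+g)$ arms therefore contributes more than $p/2$ to the social cost. ∎

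Our positive results depend on owners choosing their fees, and do not follow from the other features of the model.

**Theorem 6 (Mandated Flat Fees).** *Fix $\varepsilon$. For each large $n$, there is a network with $\mathrm{OPT}_1\le2p$ that has the following property for all $k\ge1$ and $a\in[0,d]$. If every buyer must offer the fee $a$ to all nodes within $k$ hops, then every NE has $\mathrm{SC}=\Omega(p\sqrt n)$. With freely chosen fees, every NE on this network has $\mathrm{SC}=O(p\log n)$.*

*Proof.* Take disjoint cliques of sizes $s=\lceil\sqrt n\rceil$ and $n-s$. Here $\mathrm{DC}\le4p$, so the last statement follows from Theorem 3 and Claim 1.

If $as<\varepsilon p$, buying in the small clique always costs more than $d$. Nobody there buys, so $\mathrm{SC}\ge sd$.

Suppose $as\ge\varepsilon p$. Since $d<p$, some node $v$ of the large clique is not a sure buyer. Let $Z$ count the other buyers in that clique. By Jensen's inequality, buying would earn $v$
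$$a\,\mathbb E\Big[\frac{n-s-1-Z}{Z+1}\Big]\ge a\Big(\frac{n-s}{\mathbb E[Z]+1}-1\Big).$$
This is at most $p$, so $\mathbb E[Z]+1\ge\frac{a(n-s)}{p+a}\ge\frac{\varepsilon(n-s)}{2s}=\Omega(\sqrt n)$. ∎

Finally, an efficient central planner given the same extra hop cannot improve on the order of the bound in Theorem 1.

**Theorem 7 (Central Planning).** *Fix $\varepsilon$ and $k\ge4$. Unless P = NP, no polynomial-time algorithm finds, on every network, a set of buyers whose cost under $k$-hop lending is $o(\log n)\cdot\mathrm{OPT}_{k-1}$.*

*Proof.* The reduction is in Appendix A. ∎

## 4 Outcomes of Learning

Nodes may fail to find an NE. Suppose instead that the game is repeated, with fresh purchases in each period, and that every node has vanishing average regret. The empirical distribution of play then approaches the set of distributions defined next.

**Definition 4 (Coarse Correlated Equilibrium).** A *coarse correlated equilibrium (CCE)* is a distribution over pure strategy profiles in which no node lowers its expected cost by switching to a fixed strategy.

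Claim 3 fails for CCEs, because two lenders can keep fees high by moving them together. We show that logarithmically many lenders cannot. The loss is then governed by the cost of giving each borrower that many lenders.

This section also covers the *single-fee variant*, in which a buyer posts one fee for everyone within $k$ hops. Every NE is a CCE, so the upper bound applies to the NEs of that variant.

**Theorem 8 (Efficiency of CCEs).** *Let $k>h\ge1$ be integers, $\ell=\lceil\log_2(k/h)\rceil$, and $m=\lceil2\ln n\rceil$. Under $k$-hop lending, in the SGG-PF and in its single-fee variant, every CCE on every network satisfies*
$$\mathrm{SC}\le\frac{3m^\ell+4}{\varepsilon}\,\mathrm{OPT}_{k-h}.$$
*For fixed $k$, $h$ and $\varepsilon$, there are arbitrarily large trees on which both games have a CCE with $\mathrm{SC}=\Omega((\log n)^\ell)\cdot\mathrm{OPT}_{k-h}$.*

*Proof.* Say that a set $L$ *saturates* node $j$ if $j\in L$ or $|L\cap\mathcal N_j(k)|\ge m$.

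**Claim 5.** *For every node $v$, some set of at most $m^\ell$ nodes saturates all of $\mathcal N_v(k-h)$.*

*Proof.* We use induction on $\ell$, with $k$ fixed and $h$ varying. If $|\mathcal N_v(h)|\ge m$, any $m$ nodes of $\mathcal N_v(h)$ will do. So suppose $|\mathcal N_v(h)|<m$.

If $\ell=1$, then $k-h\le h$, and we take all of $\mathcal N_v(h)$. If $\ell>1$, then $2h<k$ and
$$\mathcal N_v(k-h)=\bigcup_{u\in\mathcal N_v(h)}\mathcal N_u(k-2h).$$
Doubling $h$ lowers $\ell$ by one. Each of these fewer than $m$ balls is therefore saturated by a set of at most $m^{\ell-1}$ nodes, and we take the union. ∎

**Claim 6.** *If $L$ saturates every node outside a set $X$, then every CCE has $W\le3p|L|+2d|X|+4d$.*

*Proof.* Let $J=\mathcal V\setminus(L\cup X)$ and $M(t)=\sum_{j\in J}\Pr[w_j>t]$. Let $\pi_v$ be the expected fee income of $v$, so that its expected cost is at least $-\pi_v$. A node $v\in L$ could always buy and ask a fee $t\in F$ of everyone in reach. Hence
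$$-\pi_v\le p-t\sum_{j\in J\cap\mathcal N_v(k)}\Pr[w_j>t].$$
Sum over $v\in L$. Every $j\in J$ appears at least $m$ times, and $\sum_v\pi_v\le W$. So $tM(t)\le R$ for all $t\in F$, where $R=(p|L|+W)/m$.

Rounding down to the grid, as in Claim 2, gives $M(x+\eta)\le R/x$ for all $x>0$. Splitting the integral at $x=d/n$, we obtain
$$\sum_{j\in J}\mathbb E[w_j]\le\eta n+\int_0^d\min\{n,R/x\}\,dx\le2d+R\ln n\le2d+\frac{p|L|+W}{2}.$$
The remaining nodes spend at most $d|L|+d|X|$. Adding and rearranging proves the claim. ∎

For the upper bound, let $D$ attain $\mathrm{OPT}_{k-h}$, and let $X$ be the set of nodes more than $k-h$ hops from $D$. Claim 5 gives a set $L$ with $|L|\le m^\ell|D|$ that saturates all nodes outside $X$. Claim 6 gives $W\le(3m^\ell+4)\mathrm{OPT}_{k-h}$, and Claim 1 applies.

For the lower bound, we build a tree that forces every step of the recursion in Claim 5. Let $s$ be a large integer, and set
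$$\mu=\min\{d,\ p-d\},\qquad g=\Big\lfloor\frac{\mu\log_2s}{12kp}\Big\rfloor\ge2.$$

*The tree.* The internal nodes have depths $0,\dots,k-h-1$.

- Nodes at depth $b_i=(2^i-1)h$, for $0\le i\le\ell-2$, have $g$ children.
- Nodes at depth $k-h-1$, called *anchors*, have $s+g$ children, all of them leaves.
- All other internal nodes have one child.

Since $k>2^{\ell-1}h$, each $b_i$ is less than $k-h-1$. There are $g^{\ell-1}$ anchors, so $g=\Theta(\log n)$. The root reaches everyone in $k-h$ hops, so $\mathrm{OPT}_{k-h}\le p$.

The *lenders* are all internal nodes together with $g$ leaves of each anchor. The other leaves are *customers*. Every lender reaches at least $s$ customers.

Every customer $j$ is reached by at least $g$ lenders, and we now check that it is reached by at most $3gk$. Leaves of different anchors are at distance at least
$$2(k-h-b_{\ell-2})=2k-2^{\ell-1}h>k.$$
So exactly $g$ leaf lenders reach $j$. It also has fewer than $k$ ancestors. Any other internal node that reaches $j$ branches off from the path to $j$ at some depth $b_i$, and lies at most $k-(k-h-b_i)=2^ih$ levels below that depth. The next branching depth, if any, is $b_i+2^ih$, so there are at most $g2^ih$ such nodes. Summing over $i$ gives fewer than $gk$. The total is at most $g+k+gk\le3gk$.

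*The distribution.* Let $t_0$ be the largest fee not exceeding $\mu/s$. For large $s$ we have $t_0\ge\mu/(2s)$, because $\eta\le d/s^2$. Let $I=\lfloor\log_2s\rfloor$. Draw $T\in\{t_0,2t_0,4t_0,\dots,2^It_0\}\subseteq F$ so that $\Pr[T\ge2^it_0]=2^{-i}$ for $0\le i\le I$. Then
$$t\Pr[T\ge t]\le t_0\ \text{ for all }t,\qquad\mathbb E[T]=t_0\Big(\frac I2+1\Big)\ge\frac{t_0\log_2s}{2}.$$
All lenders buy and post the common fee $T$. All customers wait.

*No deviation helps.* From each customer in reach, a lender expects at least
$$\frac{\mathbb E[T]}{3gk}\ge\frac{2pt_0}{\mu}\ge\max\{t_0,\ p/s\}.$$
Its expected cost is thus at most zero, so it does not gain by waiting. A fixed fee $t$ is accepted only if $T\ge t$, so it earns at most $t_0$ from that customer. Hence no fixed choice of fees helps either.

A customer that buys reaches fewer than $s$ other customers. Its expected cost would be at least $p-st_0\ge p-\mu\ge d$, which is no better than waiting.

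So this distribution is a CCE of both games. Its $g^\ell$ leaf lenders alone cost $\Omega((\log n)^\ell)\,p$. ∎

For fixed $k\ge3$, Theorems 1 and 8 separate the two equilibrium concepts. With one extra hop, NEs lose a single logarithm, whereas CCEs can lose one more each time $k$ doubles.

## 5 Related Work

The best-shot game is due to Hirshleifer [1983], and Bramoullé and Kranton [2007] studied public goods on networks. Shin et al. [2017] introduced the $k$-hop game with access fees, which is our starting point. Feldman et al. [2013] study the price set by an outside seller of a locally public good. In our games, the nodes themselves set prices.

Good outcomes in covering and cost-sharing games have been obtained through coalitional deviations [Epstein et al., 2009], centrally advertised strategies [Balcan et al., 2013], and mechanisms that run a greedy algorithm [Hirvonen and Ranjbaran, 2024]. Our bounds use only unilateral deviations, with no advice or prescribed sharing rule.

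The closest economic models are those of Lang and Rosenthal [1991], Sharkey and Sibley [1993], and Elberfeld and Wolfstetter [1999]. They study simultaneous entry and pricing in a single market. The complete-graph example in Theorem 1 is essentially their symmetric equilibrium. Our upper bound shows that, given one more hop, no network is worse by more than a factor depending on $\varepsilon$.

Babaioff et al. [2013] study price competition on networks without fixed costs, and show that prices vanish when there are no captive buyers. Claim 3 is a discrete form of that classical undercutting argument. Hajiaghayi and Shin [2026] study the complexity of the same model. Vetta [2002] bounds the loss in surplus in competitive facility location, which does not bound the ratio of costs. We know of no earlier logarithmic cost guarantee for all equilibria of price competition with fixed costs on arbitrary networks.

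Several of our tools are borrowed. Trading a small increase in resources for a guarantee on selfish behavior follows Bulow and Klemperer [1996] and Roughgarden and Tardos [2002]. The integral in Claim 2 plays the role of the harmonic sum in the analysis of greedy set cover [Chvátal, 1979]. The lower bound in Theorem 3 uses standard randomized rounding. Theorem 4 is a smoothed analysis in the spirit of Spielman and Teng [2004]. Nadav and Piliouras [2010] showed that no-regret play can sustain high prices in a single Bertrand market, and the common random fee in Theorem 8 builds on that phenomenon.

## 6 Final Words

In our model, an organization need not find the right fee. It can let owners choose, provided that borrowers have a second *potential* lender, who need not actually buy. Permitting loans across one more hop supplies such a lender for everyone who borrows in the original optimum.

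Two questions remain open. For NEs of the single-fee variant, we have only the upper bound of Theorem 8, and we do not know whether one logarithm suffices when $k\ge3$. We have also assumed that a unit can serve any number of borrowers. Capacity limits would link an owner's offers to one another, and Claims 2 and 3 would need new proofs.

## A Proof of Theorem 7

For some constant $\alpha>0$, it is NP-hard to approximate minimum set cover within a factor $\alpha\ln N$, where $N$ is the size of the instance [Dinur and Steurer, 2014]. Given an instance with optimum $s^*\ge1$, build a network as follows.

- Create a node for each set and each element.
- Join each set to each of its elements by a path of two edges.
- Join a new node $z$ to each set by a path of two edges.
- Attach to each element a path of $k-3$ edges, and call its far end the element's *tip*.

The network has $n=O(kN)$ nodes.

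Since $k-1\ge3$, node $z$ reaches within $k-1$ hops all nodes except the elements and their attached paths. A set reaches its elements and their attached paths within $k-1$ hops. So $\mathrm{OPT}_{k-1}\le p(s^*+1)\le2ps^*$.

Now consider a node within $k$ hops of the tip of an element $e$. It either lies on the path attached to $e$, or is within three hops of $e$. In the second case, it is $e$ itself, a set containing $e$, or a neighbor of such a set. No node is adjacent to two sets. Hence, for any node, the elements whose tips it reaches all lie in a single set.

A set of buyers with cost $C$ under $k$-hop lending therefore yields a cover: take at most one set for each buyer, and one for each unreached tip. This cover has at most $C/d$ sets. If $C\le\rho\,\mathrm{OPT}_{k-1}$, it has at most $2\rho s^*/(1-\varepsilon)$ sets. With $\rho=o(\log n)$, this would imply P = NP. ∎
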